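# The Many-Qubit Limit of QuaRK: A Sharp Connectivity Threshold for Quantum Reservoir Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** QuaRK projects a time series onto $n$ qubits with a Johnson–Lindenstrauss matrix, evolves them under one random Ising layer reused at every step, and feeds local Pauli expectations to a Matérn kernel. Its guarantees ask for many qubits and allow any hardware graph. We ask what kernel it then computes. For fixed window length and 2-local readout, the answer depends sharply on the degree $\Delta$ of the graph. At bounded degree, the reservoir is nearly isometric to a linear map of the window. At large degree, it converges to an explicit quadratic feature map. In between, on regular graphs with few common neighbours, a spin echo dominates and the kernel sees only the third most recent input. This regime ends at $\Delta=\log n/\log(64/41)$, and we give one formula valid across the transition. The proofs rest on a locality theorem for Ising circuits with reused random parameters, which holds on every graph with constants independent of the degrees.

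## 1 Introduction

A reservoir computer trains only its readout, so what it can learn is decided by the geometry of its features. For wide classical reservoirs, this geometry converges to a deterministic kernel [6, 9]. The QuaRK architecture of Aaraba, Cherkaoui, Ahmad and Wang [1] has a natural wide limit too, since its interpolation theorem requires $n=\Omega(\varepsilon^{-2}\log(wN/\delta))$ qubits for $N$ windows of length $w$. That theorem shows that distinct windows get distinct features on any hardware graph. It leaves open how far apart the features are. We therefore ask: *what geometry does QuaRK put on windows when it has many qubits, and how does the hardware graph affect it?*

The closest result is due to Wang [13], who derives a limiting kernel at fixed history length for a reused Haar-random unitary with full-state readout. That model has no hardware graph, and two obstacles arise when one is present. First, light cones give no control at large degree. Second, QuaRK reuses its random angles at every step. The Pauli-path bounds of Angrisani et al. [2] cover every geometry, but they require independent layers and leave correlated angles open. For reused layers, a many-body system is known to dephase its own spins at special couplings or at large local dimension [4, 10]. Neither case covers qubits with generic angles.

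We prove that a qubit with many neighbours is dephased by them, whatever the rest of the graph does. For a non-interacting bath this is Zurek's mechanism [14]. To handle interactions, we use the forward–backward path sums familiar from [10] and treat the rest of the circuit as an adversary that tries to undo the dephasing. The adversary fails with positive probability against one neighbour. A product theorem, in the spirit of [12] and derived from the Christensen–Sinclair theorem [5], then makes its success exponentially unlikely against many. Our contributions are as follows.

1. On every graph, each feature can be approximated to accuracy $\varepsilon$ by simulating $O(\log^w(1/\varepsilon))$ qubits.
2. We determine the many-qubit geometry on bounded-degree graphs and on dense graphs.
3. We locate the transition to the dense regime, including its critical window. Below it, at growing degree, no bounded-norm readout can recover even the most recent input.

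Section 2 recalls the model, Section 3 states the results, Section 4 applies them to standard graphs, and Section 5 concludes. All proofs are in Appendix A.

## 2 Framework and background

### 2.1 Notation

We write $[n]=\{1,\dots,n\}$. A window is $\mathbf x=(x_1,\dots,x_w)$, indexed by age, so that **$x_1$ is the most recent input**. Unless stated otherwise, $x_t\in\mathbb R^d$ and $\|x_t\|\le\Upsilon$. Unmarked vector norms are Euclidean and logarithms are natural.

The window length $w$, the locality $k$, the contraction factor $\lambda\in(0,1)$ and $\Upsilon$ are fixed. Positive constants $c,C$ may depend on them, but never on $n$, $d$ or the graph. The symbols $o_P$ and $O_P$ refer to the random reservoir as $n\to\infty$, along any sequence of dimensions and windows.

### 2.2 The QuaRK featurizer

Let $G$ be a simple graph on $[n]$. We use $R_x(\phi)=e^{-\mathrm i\phi X/2}$, and likewise for $R_y$, $R_z$ and $R_{zz}$. Following [1], set

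$$
V(x)=\prod_j R_x(\alpha_j)R_z(\beta_j)\prod_{ij\in G}R_{zz}(J_{ij})\ \bigotimes_j R_y\big(\pi\tanh(\Pi x)_j\big).
$$

The angles $\vartheta=(\alpha,\beta,J)$ are i.i.d. uniform on $(-\pi,\pi)$. Independently, $\Pi\in\mathbb R^{n\times d}$ has i.i.d. $\mathcal N(0,1/n)$ entries. Both are drawn once. We write $\theta_{j,t}=\pi\tanh(\Pi x_t)_j$.

The reservoir starts in $|+\rangle^{\otimes n}$ and is reset to this state with probability $1-\lambda$ after each input. Conditioning on the last reset, its output is the mixture of the states

$$
\psi_m=V(x_1)\cdots V(x_m)|+\rangle^{\otimes n},\qquad 0\le m\le w,
$$

with weights $p_m=(1-\lambda)\lambda^m$ for $m<w$ and $p_w=\lambda^w$. Let $\mathcal O$ be the set of Pauli strings of weight between $1$ and $k$. The noiseless features and their squared distances are

$$
f_{O,m}=\langle\psi_m|O|\psi_m\rangle,\qquad
\Phi_O(\mathbf x)=\sum_m p_mf_{O,m},\qquad
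D(\mathbf x,\mathbf x')=\sum_{O\in\mathcal O}\big(\Phi_O(\mathbf x)-\Phi_O(\mathbf x')\big)^2 .
$$

The kernel is $\kappa=\varphi(\sqrt D/\xi)$, where $\varphi$ is a fixed Matérn profile and $\xi$ is the lengthscale. Squared distances add under spatial multiplexing, so we treat one sub-reservoir.

### 2.3 Dephased reservoirs

To *dephase* a qubit is to measure it in the $Z$ basis just before every layer of $R_{zz}$ gates and discard the outcomes. If all qubits are dephased, these gates have no effect. The state of age $m\ge1$ is then a product state with Bloch vectors

$$
u_{m,j}(\mathbf x)=-\sin\theta_{j,m}\prod_{t<m}(\cos\theta_{j,t}\cos\alpha_j)\cdot(0,-\sin\alpha_j,\cos\alpha_j).\tag{1}
$$

## 3 Methodology

We first compare the reservoir with a partly dephased one. We then compute $D$ in three regimes and draw a consequence for learning.

### 3.1 Well-connected qubits are classical

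**Theorem 1 (Degree-free locality).** *Let $G$ be any graph, let $O\in\mathcal O$, and assume only $\|x_t\|\le\Upsilon\sqrt n$. For an integer $r\ge0$, let $\Phi_O^{>r}$ be the feature obtained by dephasing all qubits of degree greater than $r$. Then*

$$
\mathbb E\,\big|\Phi_O(\mathbf x)-\Phi_O^{>r}(\mathbf x)\big|^2\le Ce^{-cr},
$$

*and $\Phi_O^{>r}$ is computed by a circuit on at most $k(r+1)^w$ of the qubits.*

Taking $r=C\log(1/\varepsilon)$ gives root-mean-square error $\varepsilon$ from a subcircuit whose size does not depend on the graph. This locality comes from the random angles rather than from the gate set. With all couplings equal to $\pi/2$, a single layer lets a qubit read the parity of all its neighbours.

### 3.2 Kernel analysis

#### 3.2.1 Bounded degree

**Theorem 2 (End-to-end Johnson–Lindenstrauss property).** *Let $k=2$, let $G$ have maximum degree at most $\Delta$, and let constants depend also on $\Delta$. There is a deterministic $w\times w$ matrix $M$, depending only on $G$, $w$ and $\lambda$, with $cI\preceq M\preceq CI$ and the following property. Let $\varepsilon,\delta\in(0,1/2)$ and $n\ge C\varepsilon^{-2}\log(N/\delta)$. For any $N$ windows, with probability at least $1-\delta$, every pair satisfies*

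$$
D(\mathbf x,\mathbf x')=(1\pm\varepsilon)\,n\sum_{s,t=1}^w M_{st}\langle x_s-x'_s,\,x_t-x'_t\rangle .
$$

Up to constants, the qubit count prescribed in [1] therefore makes the whole featurizer nearly isometric to a linear map. Entry by entry, $\kappa$ is close to a Matérn kernel for a Mahalanobis distance between raw windows. The cause is the normalization of $\Pi$, which rotates each qubit by $O(n^{-1/2})$, the scale of quantum local asymptotic normality [7].

#### 3.2.2 Dense graphs

Let $\mu_r=\mathbb E\cos^r\alpha_1$, which equals $2^{-r}\binom r{r/2}$ for even $r$ and $0$ for odd $r$. Define

$$
g_{st}=\pi^2\mu_{s+t-2}\langle x_s,x'_t\rangle,\qquad
K_k(\mathbf x,\mathbf x')=\sum_{s,t=1}^w p_sp_t\sum_{r=1}^k\frac{g_{st}^{\,r}}{r!},
$$

and put $D_k(\mathbf x,\mathbf x')=K_k(\mathbf x,\mathbf x)+K_k(\mathbf x',\mathbf x')-2K_k(\mathbf x,\mathbf x')$.

**Theorem 3 (Dense limit).** *For every $k$ there is a constant $C_0$ such that, on all graphs of minimum degree at least $C_0\log n$, we have $D=D_k+o_P(1)$.*

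The limit does not depend on the graph. Its feature map is a sum over lags of polynomials of degree $k$, with no products between different lags. All such interactions must come from the classical Matérn readout.

#### 3.2.3 The threshold

**Theorem 4 (Sharp connectivity threshold).** *Let $k=2$ and $w\ge3$. Let $G$ be $\Delta$-regular with $\Delta\to\infty$, and suppose that the maximum number of common neighbours of two distinct vertices is $o(\Delta/\log\Delta)$. Put $\omega_n=n(41/64)^\Delta$. Then*

$$
D(\mathbf x,\mathbf x')=\underbrace{D_2(\mathbf x,\mathbf x')}_{\text{dephased reservoir}}
+\underbrace{\Big(\frac{3\pi p_3}{16}\Big)^2\omega_n\,\|x_3-x'_3\|^2}_{\text{echo}}
+\,o_P(1+\omega_n).
$$

The transition is at $\Delta_\star=\log n/\log(64/41)\approx2.25\log n$, and it has bounded width. If $\Delta-\Delta_\star\to+\infty$, the dense limit holds. If $\Delta-\Delta_\star\to-\infty$, the normalized distance depends on lag three alone.

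The second term comes from a stimulated echo [8]. After a reset, a qubit picks up a phase from its neighbours in the first layer, stores it along the $z$ axis in the second, and partly cancels it in the third. Each neighbour multiplies the mean square of this signal by $41/64$, and every other signal decays faster. The 2-local observables multiply the echo of one qubit by the response of another to the input that followed the reset, which is $x_3$.

### 3.3 Learning-theoretic consequence

**Corollary 1 (Blindness below the threshold).** *In Theorem 4, suppose that $\omega_n\to\infty$. Let $(\mathbf X,Y)$ be a random window and a bounded label, with a fixed law and independent of the reservoir. Assume that $X_3$ has no atoms and $\mathbb E[Y\mid X_3]=0$. Then, for every $\Lambda>0$,*

$$
\inf_{\xi>0}\ \inf_{\|h\|_\kappa\le\Lambda}\ \mathbb E_{\mathbf X,Y}\big(h(\Phi(\mathbf X))-Y\big)^2=\mathbb EY^2+o_P(1).
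$$

For centred i.i.d. inputs with a density, this applies when $Y$ is a coordinate of the most recent input. No lengthscale lets a bounded-norm readout beat the zero predictor, although every finite training set can still be interpolated [1, Theorem 1].

## 4 Examples

The table applies the theorems with $k=2$. Its entries are derived analytically; no simulations were run.

| Hardware graph | Scale of $D$ | Limiting geometry |
|---|---|---|
| Ring, grid, heavy-hex | $n$ | Linear in all $w$ lags |
| Hypercube | $n^{\log_2(41/32)}\approx n^{0.36}$ | Lag three only |
| Complete graph | $1$ | Quadratic kernel $K_2$ |

For the hypercube, $n=2^\Delta$ and two vertices share at most two neighbours. Theorem 4 thus applies with $\omega_n=(41/32)^\Delta$.

## 5 Conclusion

The hardware graph decides what a wide QuaRK reservoir computes. Increasing the degree first reduces a full linear memory to a single lag, and then restores all lags through an explicit classical kernel.

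Our results concern exact features and fixed $w$. Their constants grow quickly with $w$, so they do not describe the five-qubit experiments of [1]. It remains open whether the constant $41/64$ persists on regular graphs with many common neighbours, such as unions of cliques.

## A Material related to the kernel analysis

### A.1 Proof of Theorem 1

#### A.1.1 Useful results

Fix $m\in[w]$ and $O=\bigotimes_jO_j$. Let $P(\pm1)$ be the spectral projections of $Z$. For $y\in\{\pm1\}^m$, let $|a_j(y)\rangle$ be obtained from $|+\rangle$ by applying
$$R_x(\alpha_j)R_z(\beta_j)P(y_t)R_y(\theta_{j,m+1-t})$$
for $t=1,\dots,m$ in turn.

A *path* is a pair $\sigma=(y,y')$, read as the word $(y_1,\dots,y_m,y'_m,\dots,y'_1)$ of length $L=2m$. It is *diagonal* if $y=y'$. Put $A_j(\sigma)=\langle a_j(y')|O_j|a_j(y)\rangle$, so that $|A_j|\le1$. For a second path $\tau=(z,z')$, put $[\tau,\sigma]=z\cdot y-z'\cdot y'$. Expanding each $R_{zz}$ layer in the $Z$ basis gives

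$$
f_{O,m}=\sum_{(\sigma_j)_{j\in[n]}}\ \prod_jA_j(\sigma_j)\prod_{ij\in G}e^{-\mathrm iJ_{ij}[\sigma_i,\sigma_j]/2}.\tag{2}
$$

Dephasing qubit $j$ inserts the indicator that $\sigma_j$ is diagonal.

Let $\Sigma$ be a finite alphabet. Given contractions $B_q(a)$ on a finite-dimensional Hilbert space, for $q\in[L]$ and $a\in\Sigma$, write $B(\sigma)=B_L(\sigma^L)\cdots B_1(\sigma^1)$, where $\sigma^q$ is the $q$-th letter of $\sigma\in\Sigma^L$. An *environment* is a function $\mathcal E(\sigma)=\langle v',B(\sigma)v\rangle$ with unit vectors $v,v'$. For a bounded random function $T:\Sigma^L\to\mathbb C$, define a norm by

$$
\|T\|_*^2=\sup_{B,v}\ \mathbb E\,\Big\|\sum_\sigma T(\sigma)B(\sigma)v\Big\|^2,
$$

where $B$ and the unit vector $v$ are deterministic. If $\mathcal E$ is a random environment independent of $T$, conditioning on it gives

$$
\mathbb E\,\Big|\sum_\sigma T(\sigma)\mathcal E(\sigma)\Big|^2\le\|T\|_*^2.\tag{3}
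$$

We view the paths of a set $U$ of qubits as one word over $\Sigma=\{\pm1\}^U$.

**Claim 1 (The rest of the circuit is an environment).** *Take any product of edge factors from (2) and dephasing indicators. Fix the paths of some qubits, and sum over the paths of some others with their weights $A_j$. The result is an environment in the remaining paths.*

*Proof.* Environments are closed under products, by tensor products, and under convex combinations, by direct sums. An edge factor is an environment with scalar $B_q$. The indicator of $y=y'$ is the average of $\prod_{t\in I}y_ty'_t$ over $I\subseteq[m]$, so it is an environment too. Fixing a path preserves the form.

To sum over $\sigma_j$, adjoin qubit $j$ to the Hilbert space. Replace $B_q(a,b)$, where $b$ is the letter of qubit $j$, by the contraction $\sum_bP(b)\otimes B_q(a,b)$. Then absorb the one-qubit unitaries and end vectors appearing in $A_j$. ∎

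**Claim 2 (Product inequality).** *If $T_1$ and $T_2$ are independent, their product on $(\Sigma_1\times\Sigma_2)^L$ satisfies $\|T_1\otimes T_2\|_*\le\|T_1\|_*\|T_2\|_*$.*

*Proof.* For deterministic $T$, the norm $\|T\|_*$ is the completely bounded norm of the multilinear form on $\ell_\infty(\Sigma)$ with coefficients $T$. The Christensen–Sinclair theorem ([5]; see [3, Theorem 3.1]) states that this norm is at most $1$ if and only if

$$
T(\sigma)=V_{L+1}P_L(\sigma^L)V_L\cdots P_1(\sigma^1)V_1,
$$

where the $V_q$ are contractions and, for each $q$, the $P_q(a)$ are mutually orthogonal projections. A tensor product of two such representations is another one. This proves the deterministic case.

For random $T$, define a deterministic function on words of length $2L$ by

$$
\widehat T(\sigma^1,\dots,\sigma^L,\tilde\sigma^L,\dots,\tilde\sigma^1)=\mathbb E\big[T(\sigma)\overline{T(\tilde\sigma)}\big].
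$$

Its pairings with environments are exactly the numbers $\mathbb E\langle\sum T\tilde Bv',\sum TBv\rangle$. By Cauchy–Schwarz, and by taking $(\tilde B,v')=(B,v)$, we get $\|\widehat T\|_*=\|T\|_*^2$. Independence gives $\widehat{T_1\otimes T_2}=\widehat T_1\otimes\widehat T_2$, so the deterministic case applies. ∎

Fix $c_0>0$. Call a random angle vector $\theta_j\in\mathbb R^w$ *good* if it is independent of $\vartheta$ and $\Pr(\|\theta_j\|_1\le\frac14w^{-3/2})\ge c_0$.

**Claim 3 (One neighbour).** *Let $ij$ be an edge, let $O_j=I$, and let $\theta_j$ be good. For a path $\tau=(z,z')$, set*
$$T_{ij}^\tau(\sigma)=A_j(\sigma)e^{-\mathrm iJ_{ij}[\tau,\sigma]/2}.$$
*If $\tau$ is not diagonal, then $\|T_{ij}^\tau\|_*^2\le1-c_1$, where $c_1=c_0/(16w^3)$.*

*Proof.* Drop the indices $i,j$. A contraction is a convex combination of unitaries, so we may take all $B_q(a)$ unitary. Then $\sum_\sigma T^\tau(\sigma)B(\sigma)v=\langle+|\mathcal U|+\rangle v$ for a unitary $\mathcal U$ on the qubit and the auxiliary space. It runs the qubit forward with rotations $R_z(Jz_t)$ and then backward with rotations $R_z(-Jz'_t)$, applying a $Z$-controlled unitary at each layer. The two innermost $R_xR_z$ gates cancel. Hence

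$$
\big\|\langle+|\mathcal U|+\rangle v\big\|^2=1-\|\Xi\|^2,\qquad \Xi=\langle-|\mathcal U|+\rangle v .
$$

First let $\theta=0$. As a function of $\alpha$, the vector $\Xi$ is a trigonometric polynomial of degree less than $m$. By Parseval and Cauchy–Schwarz,

$$
\|\Xi|_{\alpha=0}\|^2\le2m\,\mathbb E_\alpha\|\Xi\|^2,\qquad
\|\partial_\alpha\Xi|_{\alpha=0}\|^2\le m^3\,\mathbb E_\alpha\|\Xi\|^2.\tag{4}
$$

Let $S_s=z_1+\dots+z_s$, and define $S'_s$ likewise.

*Case 1: $S_m\ne S'_m$.* At $\alpha=0$ the qubit never flips. Thus $\Xi=\frac12(e^{-\mathrm irJ}v_+-e^{\mathrm irJ}v_-)$, where $r=(S_m-S'_m)/2$ is a nonzero integer and $v_\pm$ are deterministic unit vectors. Its mean squared norm is $1/2$.

*Case 2: $S_m=S'_m$.* The $z$-rotation angles in $\mathcal U$ now sum to zero. The derivative $\partial_\alpha\Xi|_{\alpha=0}$ is a sum over paths with exactly one flip. A path that starts at $y=\pm1$ and flips after accumulating angle $\phi$ contributes $e^{-\mathrm iy\phi}$ times a deterministic vector of norm $1/4$. For $1\le s<m$, the flip between layers $s$ and $s+1$ has $\phi=s\beta+S_sJ$ going forward, and $\phi=s\beta+S'_sJ$ going backward.

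Since $z\ne z'$, some $s<m$ has $S_s\ne S'_s$. The four frequencies $\pm(s,S_s)$ and $\pm(s,S'_s)$ then occur exactly once each. By Parseval in $(\beta,J)$, the derivative has mean squared norm at least $1/4$.

In both cases, (4) gives $(\mathbb E\|\Xi\|^2)^{1/2}\ge\frac12w^{-3/2}$. Restoring the $2m$ gates $R_y(\pm\theta_t)$ changes $\mathcal U$ by at most $\|\theta\|_1$ in operator norm. For good $\theta$ we therefore have $\mathbb E\|\Xi\|^2\ge c_0/(16w^3)$. ∎

**Proposition 1 (Dephasing error).** *Suppose that $\theta_1,\dots,\theta_n,\vartheta$ are independent and that all but at most one of the $\theta_j$ are good. Let $f^{>r}_{O,m}$ be obtained by dephasing the qubits of degree greater than $r$. It is computed on at most $k(r+1)^w$ qubits, and $\mathbb E|f_{O,m}-f_{O,m}^{>r}|^2\le Ce^{-cr}$, with constants depending only on $w,k,c_0$.*

*Proof.* Suppose that some deterministic set of qubits is already dephased, and dephase one more qubit $i$. Let $U$ consist of the neighbours $j$ of $i$ with $O_j=I$ and $\theta_j$ good, so that $|U|\ge\deg i-k-1$. By (2), the terms removed are

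$$
\sum_{\tau\text{ not diagonal}}A_i(\tau)\sum_{\sigma_U}\ \prod_{j\in U}T_{ij}^\tau(\sigma_j)\ \mathcal E^\tau(\sigma_U),
$$

where $\mathcal E^\tau$ collects all other factors and sums. It is an environment by Claim 1. The function $T^\tau_{ij}$ depends only on $(\alpha_j,\beta_j,\theta_j,J_{ij})$, and $\mathcal E^\tau$ depends on none of these variables. By (3) and Claims 2 and 3, the change has $L^2$ norm at most

$$
4^w(1-c_1)^{(\deg i-k-1)/2}.\tag{5}
$$

Now evolve $O$ backward when at least the qubits of degree greater than $r$ are dephased. Dephasing commutes with the $R_{zz}$ gates, so we may apply it first. A gate then acts trivially unless one of its endpoints is an undephased qubit in the current support. The support thus grows only by neighbours of its qubits of degree at most $r$. It stays inside a deterministic set $I_r$ of size at most $k(r+1)^w$, and dephasing outside $I_r$ has no effect.

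To pass from $f^{>s}_{O,m}$ to $f^{>s-1}_{O,m}$, dephase the qubits of degree $s$ in $I_s$ one at a time. Summing (5) gives

$$
\|f_{O,m}-f^{>r}_{O,m}\|_{L^2}\le\sum_{s>r}k(s+1)^w4^w(1-c_1)^{(s-k-1)/2}\le Ce^{-cr}.\qquad∎
$$

#### A.1.2 Proof of Theorem 1

The rows of $\Pi$ are independent. Let $g_j$ be the projection of the $j$-th row of $\sqrt n\,\Pi$ onto the span of $x_1,\dots,x_w$. It is a standard Gaussian vector in at most $w$ dimensions, and $\|\theta_j\|_1\le\pi w\Upsilon\|g_j\|$. Every $\theta_j$ is therefore good for some $c_0=c_0(w,\Upsilon)$. Apply Proposition 1 and sum over $m$ with weights $p_m$. ∎

### A.2 Proof of Theorem 2

#### A.2.1 Reduction to Bloch vectors

This subsection is also used for Theorem 4. Let $k=2$, let the maximum degree be at most $\Delta$, and let $Q$ denote any factor bounded by $C(\Delta+1)^C$.

Put $\zeta=(\Pi x_t)_{t\in[w]}\in\mathbb R^{nw}$, and define $\zeta'$ from $\mathbf x'$. Let $b_m(\mathbf x)\in\mathbb R^{3n}$ list the Bloch vectors of $\psi_m$, and write $b_m=b_m(0)$. Call two qubits *near* if their distance in $G$ is at most $2w$.

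Let $F_m(\zeta)$ list the $f_{O,m}$ with $O$ supported on one qubit or on a near pair. Each entry depends on at most $Q$ coordinates of $\zeta$, and each coordinate affects at most $Q$ entries. All first and second partial derivatives are bounded by an absolute constant. Writing $F'_m$ for the Jacobian at $0$, Taylor's formula and Cauchy–Schwarz give

$$
\begin{aligned}
\|F_m(\zeta)-F_m(\zeta')\|&\le Q\|\zeta-\zeta'\|,\\
\|F_m(\zeta)-F_m(\zeta')-F'_m(\zeta-\zeta')\|&\le Q\|\zeta-\zeta'\|_4\big(\|\zeta\|_4+\|\zeta'\|_4\big).
\end{aligned}\tag{6}
$$

Define

$$
\Psi(\mathbf x)=\sum_{m=1}^wp_m\big(b_m(\mathbf x),\ 2^{-1/2}\,b_m(\mathbf x)^{\otimes2}\big).
$$

Qubits that are not near have disjoint light cones, so their joint expectations in $\psi_m$ factorize. The age-zero state does not depend on the window. Hence

$$
\big|\sqrt D-\|\Psi(\mathbf x)-\Psi(\mathbf x')\|\big|\le\mathcal R_1+\mathcal R_2.\tag{7}
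$$

Here $\mathcal R_1$ is the norm of the near-pair coordinates of $\Phi(\mathbf x)-\Phi(\mathbf x')$. Similarly, $\mathcal R_2$ is the norm of the near blocks, including the diagonal ones, in the tensor part of $\Psi(\mathbf x)-\Psi(\mathbf x')$. We will also use

$$
b^{\otimes2}-b'^{\otimes2}=b\otimes(b-b')+(b-b')\otimes b'.\tag{8}
$$

#### A.2.2 Proof of Theorem 2

Now $Q\le C$, and we may assume $\varepsilon\ge n^{-1/2}$. Fix two distinct windows, and put $v_t=x_t-x'_t$ and $\varrho^2=\sum_t\|v_t\|^2$.

For fixed $v$, Gaussian concentration gives $\|\Pi v\|\le2\|v\|$ and $\|\Pi v\|_4\le(2n^{-1/4}+\varepsilon)\|v\|\le3\sqrt\varepsilon\|v\|$, except with probability $2e^{-\varepsilon^2n/2}$. Work on the event that these bounds hold for all $x_t$, $x'_t$ and $v_t$.

Let $\ell_m$ be the one-qubit part of $F'_m(\zeta-\zeta')$. By (6), with errors measured in norm,

$$
b_m(\mathbf x)-b_m(\mathbf x')=\ell_m+O(\varepsilon\varrho),\qquad
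\ell_m=O(\varrho),\qquad
b_m(\mathbf x),\,b_m(\mathbf x')=b_m+O(1).
$$

Each Bloch vector has norm at most one, so $\|b_m\|\le\sqrt n$ and $\mathcal R_1+\mathcal R_2=O(\varrho)$. Equations (7) and (8) yield

$$
D=\sum_{s,t=1}^wp_sp_t\big(\langle b_s,b_t\rangle\langle\ell_s,\ell_t\rangle+\langle b_s,\ell_t\rangle\langle\ell_s,b_t\rangle\big)+O(\varepsilon n\varrho^2).
$$

Each of $\langle b_s,b_t\rangle/n$, $\langle b_s,\ell_t\rangle/(\varrho\sqrt n)$ and $\langle\ell_s,\ell_t\rangle/\varrho^2$ is an average over qubits of terms with bounded sub-exponential norm. Partition the qubits into $C$ classes containing no near pair. Within a class the terms are independent. By Bernstein's inequality, all these averages are within $\varepsilon$ of their means, except with probability $Ce^{-c\varepsilon^2n}$. The second has mean zero, because it is linear in $\Pi$. With $\mathsf B_{st}=\mathbb E\langle b_s,b_t\rangle/n$, we obtain

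$$
D/n=\sum_{s,t}p_sp_t\,\mathsf B_{st}\,\mathbb E\langle\ell_s,\ell_t\rangle+O(\varepsilon\varrho^2).\tag{9}
$$

Since $\mathbb E(\Pi v)_i(\Pi v')_j=\delta_{ij}\langle v,v'\rangle/n$, the main term equals $\sum M_{st}\langle v_s,v_t\rangle$ for a symmetric matrix $M\preceq CI$ that does not depend on $d$ or the windows.

It remains to bound $M$ from below. At $J=0$ and $\alpha_i=0$, we have $b_{m,i}=(\cos m\beta_i,\sin m\beta_i,0)$. The continuous functions $b_{1,i},\dots,b_{w,i}$ of $\vartheta$ are thus linearly independent, and their Gram matrix is positive definite. Only finitely many balls of radius $w$ occur up to isomorphism, so $\mathsf B\succeq cI$. The main term of (9) is therefore at least $c\sum_m\mathbb E\|\ell_m\|^2$.

The rows of $\Pi$ contribute orthogonally to $\ell_{m,i}$. Keeping only row $i$,

$$
\sum_m\mathbb E\|\ell_m\|^2\ge\frac1n\sum_i\sum_m\mathbb E\,\Big\|\sum_{t\le m}\frac{\partial b_{m,i}}{\partial\zeta_{i,t}}(0)\otimes v_t\Big\|^2 .
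$$

The derivative with $t=m$ is not identically zero, since it has norm $\pi$ at $J=0$. If the $i$-th summand vanishes, we get successively $v_1=0,\dots,v_w=0$. Each summand is therefore given by a positive definite $w\times w$ matrix from a finite list, and $M\succeq cI$.

Rescaling $\varepsilon$ by a constant and taking a union bound over pairs completes the proof. ∎

### A.3 Proof of Theorem 3

There are at most $Cn^k$ features. For large $C_0$, Theorem 1 shows that dephasing every qubit changes $\Phi$ by $o_P(1)$ in norm. We may thus use the product states (1). The linear part of (1) is

$$
u^0_{m,j}(\mathbf x)=-\pi(\Pi x_m)_j\cos^{m-1}\!\alpha_j\cdot(0,-\sin\alpha_j,\cos\alpha_j).
$$

The remainder is $O(\max_t|(\Pi x_t)_j|^3)$, so $\|u_m-u_m^0\|=O_P(1/n)$. By Chebyshev's inequality,

$$
\langle u^0_s(\mathbf x),u^0_t(\mathbf x')\rangle=g_{st}+o_P(1).\tag{10}
$$

Put $a_j=\langle u_{s,j}(\mathbf x),u_{t,j}(\mathbf x')\rangle$. The inner product of the weight-$r$ features of these two product states is the $r$-th elementary symmetric polynomial in the $a_j$. We have $\sum a_j=g_{st}+o_P(1)$, $\sum|a_j|=O_P(1)$ and $\sum a_j^2=O_P(1/n)$. Terms with a repeated index in $(\sum a_j)^r$ are therefore negligible, and the polynomial equals $g_{st}^r/r!+o_P(1)$. Summing over $r,s,t$ gives $K_k$, while the age-zero state cancels in $D$. ∎

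### A.4 Proof of Theorem 4

#### A.4.1 Useful results

Put $\gamma=41/64$ and $\chi_\star(\alpha,J)=1-\sin^2\!\alpha\,\sin^2\!J$. For independent uniform angles,
$$\mathbb E\chi_\star^2=1-2\cdot\tfrac14+\big(\tfrac38\big)^2=\gamma .$$

Let $\mathsf P_\alpha$ be the law of the stationary symmetric Markov chain $y\in\{\pm1\}^m$ with flip probability $\sin^2(\alpha/2)$. For $\eta\in\{0,\pm1\}^m$, define

$$
\chi_\eta(\alpha,J)=\sum_y\mathsf P_\alpha(y)e^{-\mathrm iJ\eta\cdot y},\qquad
\Gamma(\eta)=\mathbb E|\chi_\eta|^2=\mathbb E_\alpha\sum_{r\in\mathbb Z}\mathsf P_\alpha(\eta\cdot y=r)^2 .
$$

**Claim 4 (The slowest signal).** *If $\eta\ne0$, then $\Gamma(\eta)\le\gamma$. Equality holds exactly when $\eta$ is $\pm(1,0,-1)$ padded with zeros, and then $\chi_\eta=\chi_\star$.*

*Proof.* Let $a\le b$ be the first and last nonzero positions of $\eta$. If $b=a$, then $\Gamma=1/2$. If $b=a+1$, then $\Gamma=\frac38+\frac3{16}=\frac9{16}$, because $\mathbb E\cos^4(\alpha/2)=\mathbb E\sin^4(\alpha/2)=3/8$.

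Let $b\ge a+2$, and condition on $y_{a+1},\dots,y_{b-1}$. The two end variables become independent. Each has a characteristic function of modulus $(\cos^2\!J+\cos^2\!\alpha\sin^2\!J)^{1/2}=\chi_\star^{1/2}$. The conditional characteristic function of $\eta\cdot y$ thus has modulus $\chi_\star$, and $|\chi_\eta|\le\chi_\star$.

Equality in $L^2$ forces the conditional characteristic functions to coincide for almost every $\alpha$. The conditional mean

$$
\cos\alpha\,(\eta_ay_{a+1}+\eta_by_{b-1})+\sum_{a<t<b}\eta_ty_t
$$

is then constant, so all its coefficients vanish. This forces $b=a+2$, $\eta_b=-\eta_a$ and $\eta_{a+1}=0$. In that case the two end factors are complex conjugates, and $\chi_\eta=\chi_\star$. ∎

**Proposition 2 (The echo).** *Under the hypotheses of Theorem 4, let*

$$
\tilde b_i=\tfrac12\sin^2\!\alpha_i\prod_{j\sim i}\chi_\star(\alpha_j,J_{ij})\cdot(1,0,0).
$$

*Uniformly in $i$, we have $\mathbb E\|b_{3,i}-\tilde b_i\|^2=o(\gamma^\Delta)$, and $\mathbb E\|b_{m,i}\|^2=o(\gamma^\Delta)$ for $m\in[w]\setminus\{3\}$.*

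*Proof.* All input angles are zero, and $O$ is a Pauli operator on qubit $i$. We first show that the neighbours of $i$ can be dephased with $L^2$ error $o(\gamma^{\Delta/2})$.

*Step 1: private neighbours.* Choose $\Delta_2\ge1$ bounding the number of common neighbours, with $\Delta_2=o(\Delta/\log\Delta)$. For large $n$, each $j\sim i$ has at least $\Delta/2$ neighbours at distance two from $i$. By Cauchy–Schwarz, the union of any $a\le\Delta$ of these sets has size at least

$$
\frac{(a\Delta/2)^2}{a\Delta+a^2\Delta_2}\ge\frac{a\Delta}{8\Delta_2}.
$$

Hall's theorem gives pairwise disjoint subsets $U_j$ of these sets, each of size $\Delta_1=\lfloor\Delta/(8\Delta_2)\rfloor$. Since $\Delta_1/\log\Delta\to\infty$, the number $\varepsilon_1=4^w(1-c_1)^{\Delta_1/2}$ is $o(1/\Delta)$.

*Step 2: dephasing the neighbours.* Fix a non-diagonal path $\tau=(z,z')$ of $i$, and put $\eta=(z-z')/2$. For $j\sim i$, define

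$$
H_j(\sigma_j,\sigma_{U_j})=T_{ij}^\tau(\sigma_j)\prod_{l\in U_j}T_{jl}^{\sigma_j}(\sigma_l)=H_j^{\rm d}+H_j^{\rm o},
$$

where the two parts are supported on diagonal and non-diagonal $\sigma_j$ respectively. Different blocks $j$ involve disjoint sets of random angles.

To bound the norms of these parts, fix $B$ and $v$, and set

$$
v(\sigma_j)=\sum_{\sigma_{U_j}}\ \prod_{l\in U_j}T_{jl}^{\sigma_j}(\sigma_l)\,B(\sigma_j,\sigma_{U_j})\,v .
$$

For non-diagonal $\sigma_j$, Claims 2 and 3 give $\mathbb E\|v(\sigma_j)\|^2\le(1-c_1)^{\Delta_1}$. Hence $\|H_j^{\rm o}\|_*\le\varepsilon_1$.

For $\sigma_j=(y,y)$, we have $T^\tau_{ij}(\sigma_j)=\mathsf P_{\alpha_j}(y)e^{-\mathrm iJ_{ij}\eta\cdot y}$. The vector $v(\sigma_j)$ does not depend on $J_{ij}$, and its norm is at most one by the last step in the proof of Claim 1. Parseval in $J_{ij}$ gives

$$
\mathbb E\,\Big\|\sum H_j^{\rm d}Bv\Big\|^2
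=\mathbb E\sum_r\Big\|\sum_{y:\,\eta\cdot y=r}\mathsf P_{\alpha_j}(y)\,v(y,y)\Big\|^2\le\Gamma(\eta)\le\gamma .
$$

Expanding the product and applying Claim 2 to each term,

$$
\Big\|\bigotimes_{j\sim i}H_j-\bigotimes_{j\sim i}H_j^{\rm d}\Big\|_*\le(\sqrt\gamma+\varepsilon_1)^\Delta-\gamma^{\Delta/2}=o(\gamma^{\Delta/2}).
$$

The other factors in the coefficient of $A_i(\tau)$ in (2) form an environment independent of all the blocks. By (3), we may restrict every neighbour of $i$ to diagonal paths, at cost $o(\gamma^{\Delta/2})$ in $L^2$.

Once these diagonal paths are fixed, edges between neighbours contribute $1$. The sum over all remaining qubits is the squared norm of a unitarily evolved state, which is also $1$. The coefficient of $A_i(\tau)$ thus becomes $\prod_{j\sim i}\chi_\eta(\alpha_j,J_{ij})$. For diagonal $\tau$, it is exactly $1$ by the same unitarity. Therefore

$$
b_{m,i}=\sum_\eta v_\eta\prod_{j\sim i}\chi_\eta(\alpha_j,J_{ij})+o(\gamma^{\Delta/2})\quad\text{in }L^2.\tag{11}
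$$

Here $v_\eta\in\mathbb C^3$ is the coefficient of $e^{-\mathrm i\eta\cdot\phi}$ in the Bloch vector obtained from $(1,0,0)$ by applying $R_x(\alpha_i)R_z(\beta_i+\phi_t)$ for $t=1,\dots,m$. In particular, $\|v_\eta\|\le1$.

*Step 3: the leading term.* Taking $\eta_t=0$ averages over $\phi_t$, which projects onto the $z$ axis at layer $t$. Hence $v_\eta=0$ when $\eta_1=0$. By Claim 4 and independence, all other terms of (11) are $o(\gamma^{\Delta/2})$ in $L^2$, except those with $\eta=\pm(1,0,-1,0,\dots,0)$. These require $m\ge3$.

Put $\phi'_t=\beta_i+\phi_t$. After the first layer, the $z$ component is $\sin\alpha_i\sin\phi'_1$. After the projected second layer, the transverse part is $(0,-\sin^2\!\alpha_i\sin\phi'_1,0)$. The third $z$-rotation takes it to

$$
\sin^2\!\alpha_i\,\big(\sin\phi'_1\sin\phi'_3,\ -\sin\phi'_1\cos\phi'_3,\ 0\big).
$$

Its part with frequencies $\pm(1,0,-1)$ is $\frac12\sin^2\!\alpha_i\,(\cos(\phi_1-\phi_3),-\sin(\phi_1-\phi_3),0)$. The two coefficients sum to its value at $\phi=0$, namely $\frac12\sin^2\!\alpha_i\,(1,0,0)$, and this vector is fixed by $R_x(\alpha_i)$. For $m=3$ we obtain $\tilde b_i$. For $m\ge4$, the projection at layer four annihilates it. ∎

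#### A.4.2 Proof of Theorem 4

Take $C_0\ge3$ in Theorem 3. If $\Delta\ge C_0\log n$, then $\omega_n\to0$ and that theorem suffices. Passing to subsequences, we may assume $\Delta<C_0\log n$. Then $Qe^{-c\Delta}\to0$ and $Qn^{-1/4}\to0$.

*The state at zero input.* The sum $\sum_i\|\tilde b_i\|^2$ has mean $\frac14\cdot\frac38\,n\gamma^\Delta=\frac3{32}\omega_n$. Two of its terms are independent when their qubits are at distance greater than two. Since $\gamma_4=\mathbb E\chi_\star^4<\gamma$, its variance is at most $n(\Delta^2+1)\gamma_4^\Delta=o(\omega_n)$. Proposition 2 now gives

$$
\|b_m\|^2=\tfrac3{32}\,\omega_n\mathbf 1_{m=3}+o_P(1+\omega_n),\qquad m\in[w].\tag{12}
$$

*The response to the input.* With or without dephasing, a feature is a trigonometric polynomial of degree at most one in each $\theta_{j,t}$. Its derivative at zero is half the difference of its values at $\theta_{j,t}=\pm\pi/2$, which is the parameter-shift rule [11]. Apply Proposition 1 at these deterministic angles, with $r=\Delta-1$. Each entry of $F'_m$ is then within $Ce^{-c\Delta}$ in $L^2$ of the corresponding entry of the fully dephased Jacobian $\tilde F'_m$.

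At most $Qn$ entries are not identically zero. The vector $\zeta$ is centred and independent of $\vartheta$, with covariance at most $(C/n)I$. Hence

$$
\mathbb E\|(F'_m-\tilde F'_m)\zeta\|^2\le Qe^{-c\Delta}\to0 .
$$

By (1), the one-qubit part of $\tilde F'_m\zeta$ is $u_m^0(\mathbf x)$. Its two-qubit part is zero, because a product of two vectors (1) vanishes to second order. Since $\|\zeta\|_4=O_P(n^{-1/4})$, equation (6) yields

$$
\|b_m(\mathbf x)-b_m-u_m^0(\mathbf x)\|=o_P(1),\qquad\mathcal R_1=o_P(1),\tag{13}
$$

and likewise for $\mathbf x'$. Between the two windows, each Bloch vector changes by at most $Q\|\zeta-\zeta'\|_4$. By (8), (12) and (13), it follows that $\mathcal R_2=o_P(\sqrt{1+\omega_n})$.

*Combining the estimates.* Let $\Psi^0$ be defined as $\Psi$, with $u_m^0$ in place of $b_m(\cdot)$, and put $a=u_3^0(\mathbf x)-u_3^0(\mathbf x')$. By (12) and (13),

$$
\Psi(\mathbf x)-\Psi(\mathbf x')=\big[\Psi^0(\mathbf x)-\Psi^0(\mathbf x')\big]+\Big(0,\ \frac{p_3}{\sqrt2}(b_3\otimes a+a\otimes b_3)\Big)+o_P\big(\sqrt{1+\omega_n}\big).
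$$

Given $\vartheta$, each $\langle b_3,u_m^0\rangle$ is centred with variance at most $C\|b_3\|^2/n=o_P(1)$. All cross terms in the squared norm are therefore $o_P(1)$. By (10), the first term has squared norm $D_2+o_P(1)$, and $\|a\|^2=\frac38\pi^2\|x_3-x'_3\|^2+o_P(1)$. Equations (7) and (12) give

$$
D=D_2+p_3^2\cdot\frac3{32}\,\omega_n\cdot\frac{3\pi^2}8\,\|x_3-x'_3\|^2+o_P(1+\omega_n),
$$

which is the claimed formula. ∎

### A.5 Proof of Corollary 1

Let $(\mathbf X',Y')$ be an independent copy of the data, and take expectations over the data only. For $\|h\|_\kappa\le\Lambda$, the reproducing property gives

$$
\big|\mathbb E[Yh(\Phi(\mathbf X))]\big|^2\le\Lambda^2\,\mathbb E\Big[YY'\,\varphi\big(\sqrt{D(\mathbf X,\mathbf X')}/\xi\big)\Big].
$$

Put $\tilde D=(3\pi p_3/16)^2\omega_n\|X_3-X'_3\|^2$, which is almost surely positive. By Theorem 4 and dominated convergence, $\log(D/\tilde D)\to0$ in probability, jointly over the data and the reservoir.

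The function $s\mapsto\varphi(e^s)$ is bounded and uniformly continuous, since it is continuous with finite limits at $\pm\infty$. Replacing $D$ by $\tilde D$ therefore changes the right-hand side by $o_P(1)$, uniformly in $\xi$. After this replacement it vanishes, because $\mathbb E[Y\mid X_3]=0$.

The risk of $h$ is at least $\mathbb EY^2-2|\mathbb E[Yh(\Phi(\mathbf X))]|$, and $h=0$ attains $\mathbb EY^2$. ∎
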